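\documentclass[11pt,reqno]{amsart}
\usepackage{times}
\usepackage{amssymb,amsmath}
\usepackage{enumerate,cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}

\begin{document}
\title[A short proof of second-order KKT conditions]{A short proof of
second-order Karush--Kuhn--Tucker conditions for $C^{1,1}$ vector
optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Tuyen's second-order Karush--Kuhn--Tucker necessary
conditions for local weak efficient solutions of $C^{1,1}$ vector optimization
problems under the Abadie second-order constraint qualification. The proof
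rescales the critical direction, applies the classical mean value theorem along
a parabola, and ends with Motzkin's theorem. It needs no second-order Taylor
formula, no first-order optimality theorem, and no distinction of cases. The
mean value theorem also gives, in a few lines, a corrected form of the
companion sufficient condition.
\end{abstract}

\maketitle

%=====================================================================
\section{Introduction}

Second-order conditions of Karush--Kuhn--Tucker (KKT) type test a feasible
point along the directions in which gradients are inconclusive. For smooth
data, such conditions were obtained under second-order constraint
qualifications by Kawasaki \cite{Kawasaki} for scalar problems, and by Aghezzaf
and Hachimi \cite{AH} and Bigi and Castellani \cite{BC} for vector problems.
When the gradients are only locally Lipschitz, the Hessian must be replaced by
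a generalized derivative, and it is customary to begin by proving a Taylor
formula for that derivative; see \cite{HSN,HT,FL}.

Huy, Kim and Tuyen \cite{HKT} treated $C^{1,1}$ vector problems with the
second-order symmetric subdifferential. Tuyen \cite[Theorem 3.7]{Tuyen} then
established a second-order KKT rule for the limiting second-order
subdifferential. Before Motzkin's theorem of the alternative is applied, his
proof goes through three stages:
\begin{enumerate}[\rm(a)]
\item a second-order expansion, obtained from the Taylor inequality of Feng and
Li \cite{FL} by passing to the limit in second-order subgradients at
intermediate points;
\item a first-order necessary condition, taken from \cite{HKT};
\item the inconsistency of a lexicographic system, for which the objectives are
split into two classes that are estimated at different orders.
\end{enumerate}
Stages (b) and (c) also occur in the work of Xiao, Tuyen, Yao and Wen
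\cite[Theorems 4.1 and 4.2]{XTYW}. The earlier argument closest to ours is that
of Ivanov \cite[Section 3]{Ivanov}, who assumes that second-order directional
derivatives exist and uses a qualification of Zangwill type. He obtains the
multipliers from a homogeneous linear system in which an extra unknown
$s\geq0$ multiplies the second-order terms. He excludes solutions with $s=0$ as
in (b), and solutions with $s>0$ by a case analysis as in (c).

Our purpose is to prove \cite[Theorem 3.7]{Tuyen} in full without any of these
three stages. We keep the homogeneous system of \cite{Ivanov} and make two
changes. First, for a critical direction $\bar u$ we use the constraint
qualification in the direction $\sqrt{s}\,\bar u$. This treats all $s\geq 0$ at
once and removes (b). Second, we do not expand the objectives. Some objective
fails to decrease between the ends of a short parabolic arc, so its derivative
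is nonnegative somewhere on the arc, and this inequality passes to the limit.
This removes (a) and (c).

Section \ref{sec:prelim} fixes the notation and records the two textbook facts
that we use. Section \ref{sec:main} contains the proof, followed by a short
treatment of the sufficient condition \cite[Theorem 3.9]{Tuyen}. Section
\ref{sec:concl} is a summary.

%=====================================================================
\section{Preliminaries}\label{sec:prelim}

We work in $\R^n$ with the Euclidean inner product and norm. For $a,b\in\R^m$,
the relations $a\leqq b$ and $a<b$ are understood componentwise, and $a\leq b$
stands for $a\leqq b$, $a\neq b$. The notation $t_k\downarrow0$ means that
$t_k>0$ and $t_k\to0$. The class $C^{1,1}(\R^n)$ consists of the differentiable
real functions whose gradients are locally Lipschitz.

\begin{definition}
For $\bar x\in\Omega\subset\R^n$ and $u\in\R^n$, the \emph{second-order tangent
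set} $T^2(\Omega;\bar x,u)$ consists of all $v\in\R^n$ for which there are
$t_k\downarrow0$ and $v^k\to v$ with
$\bar x+t_ku+\frac12t_k^2v^k\in\Omega$ for all $k$.
\end{definition}

\begin{definition}[{see \cite[Theorems 1.89 and 1.90]{Mor}}]\label{def:sub}
Let $h\colon\R^n\to\R$ be locally Lipschitz. A vector $\xi$ is a
\emph{Fr\'echet subgradient} of $h$ at $x$ if
$h(x+d)\geq h(x)+\langle\xi,d\rangle+o(\|d\|)$. The \emph{limiting
subdifferential} $\partial h(\bar x)$ is the set of all limits of Fr\'echet
subgradients taken at points $x^k\to\bar x$. The \emph{limiting second-order
subdifferential} of $\varphi\in C^{1,1}(\R^n)$ is
\[
\partial^2\varphi(\bar x)(u):=\partial\langle u,\nabla\varphi\rangle(\bar x),
\qquad u\in\R^n.
\]
\end{definition}

The cited theorems identify these sets with the ones defined in \cite{Tuyen}
through normal cones and coderivatives.

The first fact we need is that the limiting subdifferential bounds first-order
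difference quotients. It is classical. To show that it conceals nothing, we
include a proof from Definition \ref{def:sub} by the usual quadratic
penalization (cf.\ \cite{BZ}).

\begin{prop}[{see \cite[Theorem 9.13 and Exercise 9.15]{RW}}]\label{prop:quot}
If $h\colon\R^n\to\R$ is locally Lipschitz and $\bar x,u\in\R^n$, then
$\partial h(\bar x)$ is nonempty and compact, and
\[
\limsup_{x\to\bar x,\ t\downarrow0}\frac{h(x+tu)-h(x)}{t}
\leq\max_{\xi\in\partial h(\bar x)}\langle\xi,u\rangle .
\]
\end{prop}

\begin{proof}
Let $\kappa$ be a Lipschitz constant of $h$ near $\bar x$. Fr\'echet
subgradients near $\bar x$ have norm at most $\kappa$, so the closed set
$\partial h(\bar x)$ is compact. Fix $c\in\R$ with $c>\langle\xi,u\rangle$ for
all $\xi\in\partial h(\bar x)$. For $x$ near $\bar x$ and small $t>0$, let
$(\hat r,\hat z)$ minimize
\[
P(r,z):=h(x+ru+z)-cr+t^{-2}\|z\|^2
\quad\text{over}\quad 0\leq r\leq t,\ \ \|z\|\leq t.
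\]
From $P(\hat r,\hat z)\leq P(\hat r,0)$ we get $\|\hat z\|\leq\kappa t^2<t$.
Thus $\hat z$ is an interior minimizer of $P(\hat r,\cdot)$, and
$\hat\xi:=-2t^{-2}\hat z$ is a Fr\'echet subgradient of $h$ at
$x+\hat ru+\hat z$. As $x\to\bar x$ and $t\downarrow0$, the vectors $\hat\xi$
stay bounded and their cluster points lie in $\partial h(\bar x)$. So this set
is nonempty, and eventually $\langle\hat\xi,u\rangle<c$. The derivative of
$\varepsilon\mapsto P(\hat r+\varepsilon,\hat z-\varepsilon u)$ at $0$ is then
$\langle\hat\xi,u\rangle-c<0$, which forces $\hat r=t$. Now
$P(t,\hat z)\leq P(0,0)$ gives $h(x+tu)-h(x)\leq ct+\kappa^2t^2$. Hence the
upper limit is at most $c$.
\end{proof}

For a fixed point $\bar x$ and $\varphi\in C^{1,1}(\R^n)$, write
\[
q^+_\varphi(u):=\max_{\xi\in\partial^2\varphi(\bar x)(u)}\langle\xi,u\rangle,
\qquad
q^-_\varphi(u):=\min_{\xi\in\partial^2\varphi(\bar x)(u)}\langle\xi,u\rangle .
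\]
Since $\partial(rh)(\bar x)=r\,\partial h(\bar x)$ for $r\geq0$, we have
\begin{equation}\label{eq:hom}
q^+_\varphi(ru)=r^2q^+_\varphi(u),\qquad r\geq0 .
\end{equation}
Let $\tau_k\downarrow0$ and $y^k=\bar x+\tau_ku+o(\tau_k)$. The locally
Lipschitz function $h=\langle u,\nabla\varphi\rangle$ satisfies
$h(y^k)=h(\bar x+\tau_ku)+o(\tau_k)$, so Proposition \ref{prop:quot} with
$x=\bar x$ gives
\begin{equation}\label{eq:upper}
\limsup_{k\to\infty}
\frac{\langle\nabla\varphi(y^k)-\nabla\varphi(\bar x),u\rangle}{\tau_k}
\leq q^+_\varphi(u).
\end{equation}
For the same $h$, with $x=\bar x+\tau_ku$ and the direction $-u$, it gives
\begin{equation}\label{eq:lower}
\liminf_{k\to\infty}
\frac{\langle\nabla\varphi(y^k)-\nabla\varphi(\bar x),u\rangle}{\tau_k}
\geq q^-_\varphi(u).
\end{equation}
Only the sufficient condition will use \eqref{eq:lower}.

The second fact is Motzkin's theorem of the alternative.

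\begin{thm}[{see \cite[p.~28]{Man}}]\label{thm:motzkin}
Let $a_1,\dots,a_m,b_1,\dots,b_r\in\R^N$, where $m\geq1$. If no $z\in\R^N$
satisfies $\langle a_l,z\rangle<0$ for all $l$ and $\langle b_j,z\rangle\leq0$
for all $j$, then $\sum_l\lambda_la_l+\sum_j\mu_jb_j=0$ for some
$\lambda\in\R^m_+\setminus\{0\}$ and $\mu\in\R^r_+$.
\end{thm}

%=====================================================================
\section{Main results}\label{sec:main}

Let $f_l$, $l\in L:=\{1,\dots,m\}$, and $g_i$, $i\in I:=\{1,\dots,p\}$, belong
to $C^{1,1}(\R^n)$. With $f=(f_l)$ and $g=(g_i)$, the problem is
\begin{equation}\label{VOP}\tag{VOP}
\text{min}_{\R^m_+}\,f(x)\quad\text{subject to}\quad
x\in X:=\{x\in\R^n: g(x)\leqq0\}.
\end{equation}

\subsection{Abadie second-order constraint qualification}
Fix $\bar x\in X$ and let $I(\bar x):=\{i\in I:g_i(\bar x)=0\}$. For
$u\in\R^n$, set
\begin{align*}
L(\bar x;u)&:=\{l\in L:\langle\nabla f_l(\bar x),u\rangle=0\},\\
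I(\bar x;u)&:=\{i\in I(\bar x):\langle\nabla g_i(\bar x),u\rangle=0\},\\
\mathcal C(\bar x,u)&:=\{w\in\R^n:\langle\nabla g_i(\bar x),w\rangle\leq0
\ \text{ for all } i\in I(\bar x;u)\}.
\end{align*}
Let $K(\bar x)$ be the cone of all $u$ such that
\[
\langle\nabla f_l(\bar x),u\rangle\leq0\quad(l\in L),\qquad
\langle\nabla g_i(\bar x),u\rangle\leq0\quad(i\in I(\bar x)).
\]
A vector $u\in K(\bar x)$ is a \emph{critical direction} if
$L(\bar x;u)\neq\emptyset$. The critical directions form a cone
$\mathcal C(\bar x)$, which contains $0$.

\begin{definition}[{see \cite[Definition 3.2]{Tuyen}}]
The \emph{Abadie second-order constraint qualification} holds at $\bar x$ for
$u\in\mathcal C(\bar x)$ if
\begin{equation}\label{ASCQ}\tag{ASCQ}
\big\{v:\langle\nabla g_i(\bar x),v\rangle+q^+_{g_i}(u)\leq0
\ \text{ for all } i\in I(\bar x;u)\big\}\subset T^2(X;\bar x,u).
\end{equation}
\end{definition}

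In \cite{Tuyen}, the numbers $q^+_{f_l}(u)$, $q^+_{g_i}(u)$, $q^-_{f_l}(u)$,
$q^-_{g_i}(u)$ are written $\langle\xi^{*l},u\rangle$,
$\langle\zeta^{*i},u\rangle$, $\langle\xi_*^l,u\rangle$,
$\langle\zeta_*^i,u\rangle$. The left side of \eqref{ASCQ} is the set
$L^2(X;\bar x,u)$ of that paper, because the lexicographic inequalities
defining that set hold automatically when
$\langle\nabla g_i(\bar x),u\rangle<0$. The case $u=0$ of \eqref{ASCQ} is the
ordinary Abadie constraint qualification (ACQ).

\subsection{Second-order optimality conditions}

\begin{definition}
The point $\bar x\in X$ is a \emph{local weak efficient solution} of
\eqref{VOP} if some neighborhood of $\bar x$ contains no $x\in X$ with
$f(x)<f(\bar x)$. It is a \emph{local efficient solution} if some neighborhood
contains no $x\in X$ with $f(x)\leq f(\bar x)$.
\end{definition}

We come to the main theorem. In \cite{Tuyen}, inequality \eqref{eq:w} is
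asserted only for those $w\in\mathcal C(\bar x,\bar u)$ that are orthogonal to
$\bar u$. Otherwise the statements are the same.

\begin{thm}[{\cite[Theorem 3.7]{Tuyen}}]\label{thm:nec}
Assume that $\bar x$ is a local weak efficient solution of \eqref{VOP} at which
\eqref{ASCQ} holds for every critical direction. Then for each
$\bar u\in\mathcal C(\bar x)$ there are $\lambda\in\R^m_+\setminus\{0\}$ and
$\mu\in\R^p_+$ with
\begin{align}
&\sum_{l=1}^m\lambda_l\nabla f_l(\bar x)+\sum_{i=1}^p\mu_i\nabla g_i(\bar x)=0,
\label{eq:stat}\\
&\sum_{l=1}^m\lambda_l\,q^+_{f_l}(\bar u)+\sum_{i=1}^p\mu_i\,q^+_{g_i}(\bar u)
\geq0,\label{eq:curv}\\
&\lambda_l=0\ \text{ for } l\notin L(\bar x;\bar u),\qquad
\mu_i=0\ \text{ for } i\notin I(\bar x;\bar u),\label{eq:supp}\\
&\sum_{l=1}^m\lambda_l\langle\nabla f_l(\bar x),w\rangle\geq0
\quad\text{for all } w\in\mathcal C(\bar x,\bar u).\label{eq:w}
\end{align}
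\end{thm}

\begin{proof}
We show that no $(v,s)\in\R^n\times\R$ satisfies
\begin{equation}\label{eq:sys}
\begin{aligned}
\langle\nabla f_l(\bar x),v\rangle+s\,q^+_{f_l}(\bar u)&<0,&&l\in L,\\
\langle\nabla g_i(\bar x),v\rangle+s\,q^+_{g_i}(\bar u)&\leq0,&&i\in I(\bar x),\\
-s&\leq0.
\end{aligned}
\end{equation}
Suppose that $(v,s)$ does, and put $u:=\sqrt s\,\bar u$. This direction is
critical, and $q^+_\varphi(u)=s\,q^+_\varphi(\bar u)$ for every $\varphi$ by
\eqref{eq:hom}. Hence \eqref{ASCQ} gives $v\in T^2(X;\bar x,u)$. That is, there
are $t_k\downarrow0$ and $v^k\to v$ such that the arcs
\[
\gamma_k(t):=\bar x+tu+\tfrac12t^2v^k,\qquad 0\leq t\leq t_k,
\]
end in $X$. By local weak efficiency, after passing to a subsequence there is
one index $l$ with $f_l(\gamma_k(t_k))\geq f_l(\bar x)$ for all $k$. The mean
value theorem for $f_l\circ\gamma_k$ gives $\tau_k\in(0,t_k)$ such that
\[
\langle\nabla f_l(y^k),u+\tau_kv^k\rangle\geq0,\qquad\text{where }
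y^k:=\gamma_k(\tau_k)=\bar x+\tau_ku+o(\tau_k).
\]
Subtract the nonpositive number $\langle\nabla f_l(\bar x),u\rangle$ from the
left side and divide by $\tau_k$:
\[
\frac{\langle\nabla f_l(y^k)-\nabla f_l(\bar x),u\rangle}{\tau_k}
+\langle\nabla f_l(y^k),v^k\rangle\geq0 .
\]
Letting $k\to\infty$ and using \eqref{eq:upper}, we obtain
$s\,q^+_{f_l}(\bar u)+\langle\nabla f_l(\bar x),v\rangle\geq0$. This
contradicts \eqref{eq:sys}.

Theorem \ref{thm:motzkin}, applied to \eqref{eq:sys}, now gives
$\lambda\in\R^m_+\setminus\{0\}$, $\mu_i\geq0$ for $i\in I(\bar x)$, and
$\nu\geq0$ such that
\[
\sum_{l\in L}\lambda_l\big(\nabla f_l(\bar x),\,q^+_{f_l}(\bar u)\big)
+\sum_{i\in I(\bar x)}\mu_i\big(\nabla g_i(\bar x),\,q^+_{g_i}(\bar u)\big)
=(0,\nu).
\]
With $\mu_i:=0$ for $i\notin I(\bar x)$, this is \eqref{eq:stat} and
\eqref{eq:curv}. The inner product of \eqref{eq:stat} with $\bar u$ is a
vanishing sum of nonpositive terms. So every term vanishes, which is
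\eqref{eq:supp}. The inner product of \eqref{eq:stat} with
$w\in\mathcal C(\bar x,\bar u)$ then gives \eqref{eq:w}.
\end{proof}

\begin{remark}
The proof uses \eqref{ASCQ} only on the ray $\{r\bar u:r\geq0\}$, and the
origin of this ray cannot be left out. Take $f(x)=x_1$ and
$g(x)=x_1^2+x_2^2$ on $\R^2$, so that $\bar x=0$ is the only feasible point.
For every nonzero critical direction, \eqref{ASCQ} holds because its left side
is empty. Yet \eqref{eq:stat} forces $\lambda=0$.

Thus inconsistency for $s=1$ alone does not give $\lambda\neq0$. In
\cite{Tuyen}, Motzkin's theorem is invoked for an inhomogeneous system of this
kind, and the further appeal to the first-order condition that this requires is
not written out. The argument above covers $s=0$ at no extra cost.
\end{remark}

We turn to sufficiency. The next proof is the classical argument with
normalized directions (see \cite{FM}), with the mean value theorem again in
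place of a Taylor formula.

\begin{thm}\label{thm:suf}
Let $\bar x\in X$. Assume that for each $u\in K(\bar x)\setminus\{0\}$ there
are $\lambda\in\R^m_+$ and $\mu\in\R^p_+$, with $\mu_i=0$ for
$i\notin I(\bar x)$, that satisfy \eqref{eq:stat} and
\begin{equation}\label{eq:pos}
\sum_{l=1}^m\lambda_l\,q^-_{f_l}(u)+\sum_{i=1}^p\mu_i\,q^-_{g_i}(u)>0 .
\end{equation}
Then $\bar x$ is a local efficient solution of \eqref{VOP}.
\end{thm}

\begin{proof}
Otherwise there are $t_k\downarrow0$ and unit vectors $u^k\to u$ with
$x^k:=\bar x+t_ku^k\in X$ and $f(x^k)\leqq f(\bar x)$. Differentiability gives
$u\in K(\bar x)\setminus\{0\}$. Take the corresponding $\lambda,\mu$ and put
$\Phi:=\sum_l\lambda_lf_l+\sum_i\mu_ig_i$. Then $\Phi(x^k)\leq\Phi(\bar x)$, so
$\langle\nabla\Phi(y^k),u^k\rangle\leq0$ at some point
$y^k=\bar x+\tau_ku^k$ with $\tau_k\in(0,t_k)$. Since $\nabla\Phi(\bar x)=0$
and $\nabla\Phi$ is locally Lipschitz, $\nabla\Phi(y^k)=O(\tau_k)$. Therefore
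\[
\frac{\langle\nabla\Phi(y^k)-\nabla\Phi(\bar x),u\rangle}{\tau_k}
\leq\frac{\langle\nabla\Phi(y^k),u-u^k\rangle}{\tau_k}\longrightarrow0 .
\]
But \eqref{eq:lower}, applied to each $f_l$ and $g_i$, and \eqref{eq:pos} show
that the left side has a positive lower limit. This is a contradiction.
\end{proof}

\begin{remark}
Theorem 3.9 of \cite{Tuyen} assumes (ACQ) and asks for such multipliers only
for $u\in\mathcal C(\bar x)\setminus\{0\}$. It imposes further requirements on
them, among which is $\lambda>0$. Theorem \ref{thm:suf} covers every case in
which that statement is true.
\begin{enumerate}[\rm(i)]
\item If $\mathcal C(\bar x)\neq\{0\}$, its hypotheses supply a pair
$(\lambda,\mu)$ with $\lambda>0$. The inner product of \eqref{eq:stat} with any
$u\in K(\bar x)$ shows that $L(\bar x;u)=L$. Hence
$K(\bar x)=\mathcal C(\bar x)$, and Theorem \ref{thm:suf} applies.
\item If $K(\bar x)=\{0\}$, Theorem \ref{thm:suf} applies at once.
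\item If $\mathcal C(\bar x)=\{0\}\neq K(\bar x)$, the hypothesis on
multipliers in \cite{Tuyen} is vacuous and the conclusion fails. Indeed, a
nonzero $u\in K(\bar x)$ is tangent to $X$ by (ACQ) and satisfies
$\langle\nabla f_l(\bar x),u\rangle<0$ for all $l$. An instance is
$f(x)=g(x)=x$ on $\R$ with $\bar x=0$.
\end{enumerate}
\end{remark}

%=====================================================================
\section{Conclusion}\label{sec:concl}

The second-order KKT rule of \cite{Tuyen} follows from the substitution
$u=\sqrt s\,\bar u$, one use of the classical mean value theorem, and one use
of Motzkin's theorem (Theorem \ref{thm:nec}). The limiting second-order
subdifferential is evaluated only at $\bar x$, and it enters only through
\eqref{eq:hom} and \eqref{eq:upper}. The matching lower bound \eqref{eq:lower}
gives the sufficient condition without a constraint qualification or strict
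positivity of $\lambda$ (Theorem \ref{thm:suf}).

\end{document}
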